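\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Refined ML Error Bound for Ideal Spinal Codes over Fast Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen, Wu, Lee and Sun gave a product-form upper bound on the block error rate (BLER) of Spinal codes under maximum likelihood (ML) decoding, for i.i.d.\ fading known at the receiver. This paper gives a short proof of that bound, with the same constants, for the ideal ensemble in which the symbols of the code tree are mutually independent and uniform. We write the probability of correct decoding as the mean of a maximum over the tree and obtain one factor of the product from each level. Real channels, complex channels and decoding ties are covered by a single argument. The proof also avoids a step of the original derivation in which a conditional probability is replaced, without justification, by an unconditional one. An example with four messages shows that pairwise independence of the hash, taken alone, does not imply the bound.
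\end{abstract}

\begin{IEEEkeywords}
Spinal codes, random tree codes, block error rate, fading channels, ML decoding, finite block length.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background}
Spinal codes \cite{perry11,perry12} are rateless codes built by hashing a message one segment at a time. They achieve capacity on the additive white Gaussian noise (AWGN) channel and the binary symmetric channel \cite{bala}. Two messages share their coded symbols up to the first segment in which they differ, so the codebook is a tree. At finite block length, an error bound has to account for competitors that leave the transmitted path at every depth.

\subsection{Related Works and Motivations}
Yu \emph{et al.} \cite{yu} bounded the BLER of Spinal codes by means of general random coding bounds, and Li \emph{et al.} \cite{li21} gave bounds adapted to the code. Chen, Li and Wu \cite{chen} treated three real fading models using Craig's formula \cite{craig} and a Riemann sum. Li, Chen, Wu, Lee and Sun \cite[Theorem 3]{source} extended this to arbitrary real or complex fading. Their \emph{refined upper bound}, of the form $1-\prod_a(1-\epsilon_a)$, is our subject. It also underlies the error floor analysis in \cite{floor}.

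The only derivation we know is that of \cite{chen,source}. It applies the chain rule to the segment errors and takes a union bound for each segment. In \cite{source}, the pairwise error probability is then evaluated through fifteen successive relations, with a unitary rotation lemma for complex noise and a separate treatment of real noise.

Two points in that derivation need repair. First, the probability of an error in segment $a$, \emph{given} that the earlier segments are decoded correctly, is equated with an unconditional probability. But the ML decisions on earlier segments depend on the later received symbols, so the conditioning cannot simply be dropped. Without this step, the argument gives only the weaker bound $\sum_a\epsilon_a$. Second, ties are counted as errors, yet a competitor with the same codeword is charged $Q(0)=1/2$. We therefore seek a route on which neither point arises.

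\subsection{Main Results and Contributions}
\textbf{Proof}: We prove the refined bound for the ideal ensemble (Assumption~\ref{ass}), for all code parameters, constellations, transmission patterns and i.i.d.\ fading laws. There are three steps. An elementary inequality for a maximum gives a recursion over the levels. Chebyshev's association inequality replaces a subtree by a single path. Finally, the overlap of two Gaussian densities is computed. No error events, rotations or case distinctions are needed.

Expressing the success probability through the largest likelihood is classical (see, e.g., \cite{baraud}), and so is the reduction of many hypotheses to pairs \cite[Sec.~V]{sason}. The use of Craig's formula and of the Riemann sum is taken from \cite{chen,source}. Our contribution is the recursion together with Lemma~\ref{lem}.

\textbf{Scope}: Section~\ref{sec:cases}, which the proof does not use, examines the independence assumption. The bound holds for all sufficiently long finite hashes when the symbol generator is ideal and the collision probability vanishes. It can fail if one assumes only that the hash is pairwise independent.

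\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The standard Gaussian tail function is $Q$.

\section{Preliminaries}
\subsection{Encoding Process of Spinal Codes}
An $n$-bit message is split into $d=n/k$ segments $\mathbf m_1,\dots,\mathbf m_d$ of $k$ bits. A hash function produces the $v$-bit spine values $\mathbf s_i=\mathcal H(\mathbf s_{i-1},\mathbf m_i)$, starting from $\mathbf s_0=\mathbf 0$. A random number generator (RNG) seeded with $\mathbf s_i$ produces $\ell_i\ge1$ words of $c$ bits, each of which selects one of the $2^c$ points of a constellation $\Psi$. Put
\[
B=2^k,\qquad L_a=\ell_a+\dots+\ell_d .
\]

The message prefixes form a $B$-ary tree of depth $d$. An edge of level $i$ ends at depth $i$ and carries $\ell_i$ symbols, and the codewords are read along the root-to-leaf paths. The analysis in \cite{source} takes $v\gg0$: collisions are neglected, and symbols from distinct spine values are treated as independent. We state this idealization precisely.

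\begin{assumption}[Ideal Ensemble]\label{ass}
The symbols on the edges of the tree are mutually independent and uniform on $\Psi$.
\end{assumption}

\subsection{Channel Model}\label{sec:channel}
When the symbols $x_{i,j}\in\Psi$ are sent, the receiver observes
\[
y_{i,j}=h_{i,j}x_{i,j}+n_{i,j},\qquad i\in[d],\ j\in[\ell_i],
\]
and knows the $h_{i,j}$, which are i.i.d.\ copies of an arbitrary random variable $H$. The noise is i.i.d.\ with variance $\sigma^2>0$ and density
\[
g(z)\propto\exp\{-|z|^2/(\gamma\sigma^2)\},
\]
where $\gamma=1$ on $\mathbb C$ and $\gamma=2$ on $\mathbb R$. In both cases each real coordinate has variance $\gamma\sigma^2/2$. The message is uniform, and the message, code, fading and noise are independent. The average BLER under ML decoding, with any rule for breaking ties, is denoted by $P_e$.

\section{Refined Upper Bound}
\subsection{Main Result}
\begin{theorem}[The Bound of Li \emph{et al.} \cite{source}]\label{thm}
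Under Assumption~\ref{ass}, over the channel of Section~\ref{sec:channel}, and for every partition $0=\theta_0<\dots<\theta_N=\pi/2$,
\begin{equation}\label{bound}
P_e\le1-\prod_{a\in[n/k]}(1-\epsilon_a),
\end{equation}
where
\begin{gather*}
\epsilon_a=\min\bigl\{1,\,(2^k-1)2^{n-ak}\mathscr F(L_a,\sigma,\gamma)\bigr\},\\
\mathscr F(L,\sigma,\gamma)=\sum_{t\in[N]}\frac{\theta_t-\theta_{t-1}}{\pi}\,\psi(\theta_t)^{L},\\
\psi(\theta)=2^{-2c}\sum_{\beta,\alpha\in\Psi}\E_H\left[\exp\left\{-\frac{|H(\beta-\alpha)|^2}{4\gamma\sigma^2\sin^2\theta}\right\}\right].
\end{gather*}
\end{theorem}

\subsection{Proof of Theorem \ref{thm}}
\subsubsection{Step I: One Factor per Level}
Throughout the proof, expectations are taken with the $y_{i,j}$ drawn as \emph{pure noise}, independently of the code and the fading. Let $Z$ collect all the $h_{i,j}$ and $y_{i,j}$. Give a level-$i$ edge with symbols $x_{i,j}$ the weight
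\[
\prod_{j\in[\ell_i]}\frac{g(y_{i,j}-h_{i,j}x_{i,j})}{g(y_{i,j})},
\]
and give a path the product of its edge weights. Every weight is positive with mean one, and different levels are independent. Given $Z$, all edge weights are independent, and those of one level are identically distributed.

However ties are broken, the ML success probability for a fixed code and fading is $2^{-n}$ times the integral of the largest of the $2^n$ output densities. Hence
\begin{equation}\label{success}
1-P_e=B^{-d}\,\E[U_1],
\end{equation}
where $U_1$ is the largest weight of a root-to-leaf path.

Fix one such path, with edge weights $\Lambda_1,\dots,\Lambda_d$. Let $U_a$ be the largest weight of a path descending to a leaf from its node at depth $a-1$, with $U_{d+1}=1$, and put
\[
T_a=\Lambda_aU_{a+1}.
\]
Given $Z$, the variable $U_a$ is the maximum of $B$ independent copies of $T_a$.

For a positive function $X$ of $Z$ and the code, let $X'$ be its value for the same $Z$ and an independent second code, and define
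\[
\rho(X)=\frac{\E[X\wedge X']}{\E[X]}.
\]
Nonnegative numbers satisfy $\max_i z_i\ge\sum_iz_i-\sum_{i<j}z_i\wedge z_j$, since pairing a largest term with each of the others already subtracts all the others. As $\E[T_a]=\E[U_{a+1}]$, it follows that
\begin{align}
\E[U_a]&\ge B\,\E[T_a]-\binom B2\E[T_a\wedge T_a']\notag\\
&=B\Bigl(1-\frac{B-1}{2}\rho(T_a)\Bigr)\E[U_{a+1}].\label{rec}
\end{align}

\subsubsection{Step II: From a Subtree to a Path}
The next lemma says that each branching multiplies $\rho$ by at most $B$.

\begin{lemma}\label{lem}
For every $a\in[d]$, $\rho(T_a)\le B^{d-a}\rho(\Lambda_a\cdots\Lambda_d)$.
\end{lemma}
\begin{proof}
Let $a<i\le d$ and $A=\Lambda_a\cdots\Lambda_{i-1}$. It suffices to prove $\rho(AU_i)\le B\rho(AT_i)$. Indeed, $AT_i=\Lambda_a\cdots\Lambda_iU_{i+1}$, so these inequalities can be chained over $i=a+1,\dots,d$.

Put $G(r)=\Pr(T_i>r\mid Z)$. Then
\[
\Pr(U_i>r\mid Z)=1-(1-G(r))^B=G(r)\,w(G(r)),
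\]
where $w(z)=\sum_{j=0}^{B-1}(1-z)^j$ decreases from $B$ to $1$ on $[0,1]$. Write $\av{\cdot}=\E\int_0^\infty(\cdot)\,\mathrm dr$ and
\[
\xi=G\Bigl(\frac r{A\wedge A'}\Bigr)\le\eta=G\Bigl(\frac r{A\vee A'}\Bigr).
\]
Given $Z$, the variables $A,A',T_i,T_i'$ are independent. Integrating tail probabilities therefore gives
\begin{align*}
\av{\xi\eta}&=\E[(AT_i)\wedge(A'T_i')],\\
\av{\xi}&=\E[(A\wedge A')T_i]=\kappa\,\E[AT_i],
\end{align*}
with $\kappa=\E[A\wedge A']>0$. The last equality holds because $(A,A')$ and $T_i$ involve disjoint levels and $\E[A]=1$. The same identities hold for $U_i$, with $\xi w(\xi)$ and $\eta w(\eta)$ in place of $\xi$ and $\eta$. Thus
\begin{align*}
\rho(AU_i)&=\kappa\frac{\av{\xi w(\xi)\,\eta w(\eta)}}{\av{\xi w(\xi)}}
\overset{(a)}\le B\kappa\frac{\av{\xi\eta\,w(\eta)}}{\av{\xi\,w(\eta)}}\\
&\overset{(b)}\le B\kappa\frac{\av{\xi\eta}}{\av{\xi}}=B\rho(AT_i),
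\end{align*}
where $(a)$ uses $w(\eta)\le w(\xi)\le B$. Step $(b)$ is Chebyshev's association inequality \cite{hlp}, obtained by integrating
\[
\xi_1\xi_2(\eta_1-\eta_2)\bigl(w(\eta_1)-w(\eta_2)\bigr)\le0
\]
over two copies of the measure defining $\av{\cdot}$. All integrals are finite, since $\av{\xi}<\infty$ and $\eta$ and $w$ are bounded.
\end{proof}

\subsubsection{Step III: A Single Path}
Let $x_{i,j}$ and $x_{i,j}'$ be the symbols on the fixed path in the two codes, and let
\[
D^2=\sum_{i=a}^d\sum_{j\in[\ell_i]}|h_{i,j}(x_{i,j}-x'_{i,j})|^2 .
\]
Since $\Lambda_a\cdots\Lambda_d$ has mean one, $\rho(\Lambda_a\cdots\Lambda_d)$ is the expected integral of the minimum of two Gaussian densities whose centers are at distance $D$. Hence
\begin{align}
\rho(\Lambda_a\cdots\Lambda_d)&\overset{(a)}=2\,\E\Bigl[Q\Bigl(\frac{D}{\sqrt{2\gamma\sigma^2}}\Bigr)\Bigr]
\overset{(b)}=\frac2\pi\int_0^{\pi/2}\psi(\theta)^{L_a}\,\mathrm d\theta\notag\\
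&\overset{(c)}\le2\mathscr F(L_a,\sigma,\gamma).\label{path}
\end{align}
Here $(a)$ holds because each density is the smaller one beyond the bisecting hyperplane, which lies at distance $D/2$ from its center; when $D=0$ the integral is $1=2Q(0)$. Step $(b)$ uses Craig's formula \cite{craig},
\[
Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}\,\mathrm d\theta,\qquad x\ge0,
\]
and the fact that $D^2$ is a sum of $L_a$ i.i.d.\ terms. Step $(c)$ holds because $\psi$ is nondecreasing.

Insert Lemma~\ref{lem} and \eqref{path} into \eqref{rec}. Since $(B-1)B^{d-a}=(2^k-1)2^{n-ak}$ and $\E[U_a]\ge0$, we obtain
\[
\E[U_a]\ge B(1-\epsilon_a)\,\E[U_{a+1}],\qquad a\in[d].
\]
Iterating from $U_{d+1}=1$ and using \eqref{success} proves \eqref{bound}.\hfill$\blacksquare$

\section{Case Studies on the Hash Function}\label{sec:cases}
The proof is now complete. This section relates Assumption~\ref{ass} to the two hash properties listed in \cite{source}, namely rare collisions and pairwise independence.

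\subsection{Hashes of Finite Length}
\begin{corollary}\label{cor}
Fix all parameters except $v$. Suppose that the RNG outputs, over all seeds and positions, are i.i.d.\ uniform and independent of the hash. Suppose also that the probability $\delta_v$ that two nodes share a spine value tends to zero as $v\to\infty$. Then \eqref{bound} holds for all sufficiently large $v$.
\end{corollary}
\begin{proof}
Assumption~\ref{ass} holds conditionally on the absence of collisions, so $P_e$ exceeds its ideal value by at most $\delta_v$. We may assume that every $\epsilon_a<1$, as otherwise \eqref{bound} is trivial. If $H(\beta-\alpha)=0$ almost surely for all $\alpha,\beta\in\Psi$, then all codes have the same BLER and Theorem~\ref{thm} applies directly. Otherwise $\psi$ is strictly increasing, so \eqref{path}-$(c)$ is strict. Then \eqref{bound} is strict for the ideal ensemble, and the gap eventually exceeds $\delta_v$.
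\end{proof}

For a uniformly random hash, $\delta_v\le2^{2n+1-v}$. Indeed, there are fewer than $2^{n+1}$ nodes, and when they are visited level by level, every hash input is new until the first collision.

\subsection{Hashes That Are Only Pairwise Independent}
\begin{proposition}\label{prop}
Let $n=c=2$, $k=\ell_1=\ell_2=1$ and $H\equiv1$. Let $\Psi$ have four distinct points, and let the RNG return the first two bits of its seed. For all sufficiently large $v$ and small $\sigma$, there is a random hash with uniform, pairwise independent values for which \eqref{bound} fails.
\end{proposition}
\begin{proof}
Define a law $\mu$ on $\Psi^4$ as follows. With probability $1/4$, list the four symbols in uniformly random order. Otherwise, split the four positions uniformly into two pairs, and assign the pairs two distinct uniformly chosen symbols. Two given coordinates agree with probability $\frac34\cdot\frac13=\frac14$. By symmetry among the symbols, the coordinates are uniform and pairwise independent.

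Draw $\mathbf s=\mathcal H(\mathbf0,0)$ and $\tilde{\mathbf s}=\mathcal H(\mathbf0,1)$ independently and uniformly. If $\mathbf0,\mathbf s,\tilde{\mathbf s}$ are distinct, draw the leading two bits of the four values $\mathcal H(\mathbf s,\cdot)$, $\mathcal H(\tilde{\mathbf s},\cdot)$ from $\mu$. Draw all remaining bits of $\mathcal H$ independently and uniformly. Given $(\mathbf s,\tilde{\mathbf s})$, the other values are uniform and pairwise independent, so $\mathcal H$ is pairwise independent.

Within total variation distance $3\cdot2^{-v}$, the code has two independent uniform symbols at level one and an independent sample of $\mu$ at level two. In that ensemble no three codewords coincide. Each of the two sibling pairs coincides with probability $1/4$, and each of the four other pairs with probability $1/16$. The mean number of distinct codewords is thus $4-\frac24-\frac4{16}=\frac{13}4$. The success probability of a code is at most a quarter of its number of distinct codewords, so
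\[
P_e\ge\frac{24}{128}-3\cdot2^{-v}.
\]
As $\sigma\to0$, however, $\mathscr F(L,\sigma,\gamma)\to4^{-L}/2$, and the right-hand side of \eqref{bound} tends to $1-\frac{15}{16}\cdot\frac78=\frac{23}{128}$.
\end{proof}

In the limit $v\to\infty$ of this example, every pair of codewords has the same joint law as in the ideal ensemble. So no argument that uses only the laws of pairs of codewords can prove \eqref{bound}. In our proof, the further independence enters through Lemma~\ref{lem}.

\section{Conclusion}
For ideal Spinal codes over i.i.d.\ fading known at the receiver, the refined bound of \cite{source} follows from a recursion for the largest path likelihood, Chebyshev's association inequality and one Gaussian integral. Only the last step uses the Gaussian form of the noise. A natural next question is how much of the independence in Assumption~\ref{ass} is needed, given that independence of pairs is not enough.

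\end{document}
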